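# Committee polyhedral separability: a short proof of the approximation bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** The MASC-GP(n) problem asks for the fewest affine functions whose majority vote classifies $m$ labelled points in general position in $\mathbb R^n$. Khachay (2015) proved that it can be approximated within $O((m\ln m/n)^{1/2})$ in general and within $O(\ln m)$ on so-called nice instances, in time $O(m^{3n})$ for fixed $n>2$. The two ratios came from different algorithms with separate analyses. We derive both from one counting inequality for one greedy rule. The proof is elementary and uses no earlier theorem on committees, boosting or covering. It gives explicit constants and a running time of $O(m^{2n+2})$, so the result also holds in the plane.

**Keywords** Polyhedral separability · Affine committees · Greedy algorithms · Approximability

## 1 Introduction

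When no hyperplane separates two finite sets, the corresponding system of linear inequalities has no solution. A committee replaces the missing solution by several candidates, a majority of which satisfy each inequality. In the language of learning, one is given $m$ points of $\mathbb R^n$ with labels $\pm1$ and looks for affine functions $f_1,\dots,f_q$ such that the classifier

$$x\mapsto \operatorname{sign}\sum_{j=1}^q \operatorname{sign} f_j(x)$$

reproduces all the labels. The length $q$ controls the capacity of the classifier, so one wants it small. For points in general position and fixed $n>1$, minimizing $q$ is the *NP*-hard problem MASC-GP(n) (Khachay and Poberii 2009).

The main theorem of Khachay (2015, Theorem 9) provides an algorithm for this problem with running time $O(m^{3n})$ for $n>2$ and approximation ratio

(i) $O((m\ln m/n)^{1/2})$ on all instances;

(ii) $O(\ln m)$ on *nice* instances, where all members but one of some minimum committee split into pairs without common errors (see Definition 3 and Remark 1).

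There, (i) is proved by playing a multiplicative-weights game for a range of trial parameters. Linear programming duality turns the failed games into a lower bound on the optimum, and the best successful game is compared with a baseline committee. Part (ii) is imported from the analysis of a different algorithm, GreedyCommittee.

We observe that (i) and (ii) are two cases of a single statement. Pair up some members of a committee of length $q$ so that partners never err together. If fewer than $r/2$ *unpaired* members err at each point, a greedy rule finds a committee of length $O(rq\ln m)$. Pairing no members leads to (i), and pairing all but one gives (ii). The statement follows from the one-line inequality (4). The game, the duality argument, the parameter search and GreedyCommittee all become unnecessary.

Section 2 credits the ideas we use, and Sect. 3 fixes the definitions. Section 4 constructs a finite family of affine functions, and Sect. 5 describes the greedy rule on this family. The main theorem is stated in Sect. 6 and compared with the earlier bounds in Sect. 7. Complete proofs are in the three appendices.

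## 2 Related work

Committees go back to Ablow and Kaylor (1965). Mazurov (1971) proved that they exist for any two disjoint finite sets, and Khachai and Rybin (1998) obtained length $O(m/n)$ in general position. Our baseline committee is a cruder form of their construction by pairs of half-spaces. The other geometric device we use, moving a hyperplane until it meets $n$ sample points, is folklore.

The logarithmic ratio for nice instances is due to Khachay and Poberii (2009). The square-root ratio was obtained by a game approach in Mazurov and Khachai (2013); see also Khachai and Poberii (2014). Khachay (2015) combines the two ratios and is the closest work to ours. From that paper we keep the idea of balancing a boosted committee against a baseline.

Our greedy rule is a form of boosting. Freund (1995) showed that boosting yields majorities of length $O(q^2\ln m)$. The exponential potential is that of AdaBoost (Freund and Schapire 1997). Its greedy minimization and the use of a fixed step are standard (Friedman et al. 2000; Schapire and Freund 2012). Averaging over the members of an unknown majority is the argument of the discriminator lemma of Hajnal et al. (1993).

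A pair without common errors acts as a hypothesis that may abstain, in the sense of Schapire and Singer (1999), but is never wrong. Hatano and Warmuth (2003) showed that suitable variants of boosting match greedy set covering when the hypotheses have one-sided error. What we add is to average over members *together with their partners*, which treats paired and unpaired members in the same count.

## 3 Problem statement

Fix $n\ge2$. Let $A,B\subset\mathbb R^n$ be disjoint finite sets, $Z=A\cup B$, and $m=|Z|>n$. Put $y(x)=1$ on $A$ and $y(x)=-1$ on $B$.

An affine function $f$ is *right* at $x\in Z$ if $y(x)f(x)>0$, and *wrong* otherwise. Let $K$ be a finite sequence of affine functions, with repetitions allowed. Its *margin* $M_K(x)$ is the number of members right at $x$ minus the number wrong at $x$. We write $|K|$ for the length and $K+P$ for concatenation, so that $M_{K+P}=M_K+M_P$.

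**Definition 1** The sequence $K$ is a *committee* if $M_K(x)>0$ for every $x\in Z$.

**Definition 2** The set $Z$ is in *general position* if any $n+1$ of its points are affinely independent.

**Problem 1** (MASC-GP(n)) Given $A$ and $B$ with $Z$ in general position, find a committee of minimum length.

**Definition 3** Two affine functions form a *couple* if at each point of $Z$ at least one of them is right. An instance is *nice* if it has a minimum committee $(f_0,\dots,f_{q-1})$ in which $(f_{2t-1},f_{2t})$ is a couple for $t=1,\dots,(q-1)/2$.

*Remark 1* In Khachay (2015) the subscripts in this condition are printed as $t,\,t+1$. We take this for a misprint of $2t-1,\,2t$. The numbering from $f_0$ and the range of $t$ are those of $(q-1)/2$ disjoint pairs, exactly as in the committees built by Algorithm 1 of that paper. The printed subscripts would leave about half of the committee unconstrained, and we do not claim the logarithmic ratio under that literal reading.

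Running time counts arithmetic operations and comparisons. Throughout,

$$L=2\lceil m/n\rceil\le 4m/n,\qquad \ell=\lceil 2\ln m\rceil\le 3\ln m. \tag{1}$$

## 4 A finite family of affine functions

Let $S\subset Z$ have $n$ points. By general position, some affine function $h_S$ equals $y$ on $S$. The affine functions vanishing on $S$ are the multiples of one function $g_S$, which has no other zero in $Z$. Scale $g_S$ so that $|g_S|>|h_S|$ on $Z\setminus S$, and put

$$f_S^+=h_S+g_S,\qquad f_S^-=h_S-g_S. \tag{2}$$

Both functions are right on $S$. On $Z\setminus S$ they have the signs of $g_S$ and $-g_S$, respectively.

Let $F$ be the family of all functions (2), so $|F|\le2\binom mn$. Cover $Z$ by $\lceil m/n\rceil$ sets $S$ of size $n$, and let $K_0$ list both functions (2) for each of these sets.

**Lemma 1**

(i) *$K_0$ is a committee of length $L$.*

(ii) *For every affine function $f$, some member of $F$ is right at all points where $f$ is right.*

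The proof is in Appendix 1.

## 5 Greedy descent

For an integer $r\ge1$, put $z=r/(r+1)$ and define the potential

$$\Phi(K)=\sum_{x\in Z}z^{M_K(x)}. \tag{3}$$

The empty sequence has potential $m$. A point of nonpositive margin contributes at least $1$, so any $K$ with $\Phi(K)<1$ is a committee.

---

**Algorithm 1** Descent$(r,d)$

*Input:* an instance, an integer $r\ge1$, and a block size $d\in\{1,2\}$.
*Output:* a committee of length at most $L$.

1. Let $K$ be the empty sequence.
2. If $|K|\ge L$, return $K_0$.
3. If $K$ is a committee, return $K$.
4. Among the nonempty sequences $P$ of at most $d$ members of $F$, choose one minimizing $\Phi(K+P)$. Replace $K$ by $K+P$ and go to Step 2.

---

**Lemma 2** *Let $K^*$ be a committee of length $q$ in which some members, possibly none, are grouped into disjoint couples. Call the other members single. Suppose that fewer than $r/2$ single members are wrong at each point of $Z$.*

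*Then* Descent$(r,d)$ *returns a committee of length at most $d\,r\,q\,\ell$ for $d=2$. If there are no couples, the same holds for $d=1$.*

The proof is in Appendix 2. The committee $K^*$ is used only in the analysis.

## 6 Approximation algorithm

Put $r_0=\max\{1,\lfloor\sqrt{L/\ell}\rfloor\}$.

---

**Algorithm 2** TwoDescents

*Input:* an instance of MASC-GP(n).
*Output:* a committee.

1. Run Descent$(r_0,1)$ and Descent$(3,2)$.
2. Return the shorter result.

---

**Theorem 1** *For every fixed $n\ge2$, Algorithm 2 has approximation ratio at most*

$$\sqrt{L\ell}\le\left(\frac{12\,m\ln m}{n}\right)^{1/2}$$

*on all instances, and at most $6\ell\le18\ln m$ on nice instances. Its running time is $O(m^{2n+2})$, and hence $O(m^{3n})$. The first ratio is already attained by* Descent$(r_0,1)$*, in time $O(m^{n+2})$.*

The proof is in Appendix 3. Theorem 1 contains Theorem 9 of Khachay (2015), and its last sentence contains the guarantees of Theorem 8 there.

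*Remark 2* The proof of the ratio $\sqrt{L\ell}$ uses nothing about the committee $K_0$ except its length. One may therefore replace $K_0$ by the output of any algorithm with ratio $r_{\mathcal A}$, and $L$ by the length $q_b$ of that output. The ratio is then at most $\min\{(3q_b\ln m)^{1/2},\,r_{\mathcal A}\}$. This implies the ratio in Theorem 7 of Khachay (2015).

*Remark 3* If a minimum committee consists of disjoint couples and $k$ further members, Lemma 2 shows that Descent$(2k+1,2)$ has ratio at most $(4k+2)\ell$. Nice instances are the case $k=1$.

## 7 Conclusions and future work

Both guarantees for MASC-GP(n) come from the same greedy rule, run with two fixed choices of parameters. Table 1 compares the resulting bounds with the earlier ones.

**Table 1** Approximation guarantees for MASC-GP(n), with $\rho=(m\ln m/n)^{1/2}$

| Algorithm | General ratio | Ratio on nice instances | Time |
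|---|---|---|---|
| *Khachay (2015)* | | | |
| BoostedCommittee | $O(\rho)$ | $O(\rho)$ | $O(m^{n+4}n^{-3}\ln m)$ |
| BoostedGreedyCommittee, $n>2$ | $O(\rho)$ | $O(\ln m)$ | $O(m^{3n})$ |
| *This paper, $n\ge2$* | | | |
| Descent$(r_0,1)$ | $\sqrt{12}\,\rho$ | $\sqrt{12}\,\rho$ | $O(m^{n+2})$ |
| TwoDescents | $\sqrt{12}\,\rho$ | $18\ln m$ | $O(m^{2n+2})$ |

The argument leaves two questions unanswered.

(i) Can the best block of two functions be found without examining all pairs? This step dominates the running time.

(ii) Is a polylogarithmic ratio attainable in polynomial time on all instances?

## Appendix 1: Proof of Lemma 1

(i) The pair $(f_S^+,f_S^-)$ has margin $2$ on $S$ and $0$ on $Z\setminus S$. The chosen sets $S$ cover $Z$, so $K_0$ has positive margin everywhere.

(ii) Let $R$ be the set of points where $f$ is right. We may assume $R\ne\varnothing$. Consider the nonzero affine functions $g$ with $yg\ge0$ on $R$; the function $f$ is one of them. Choose such a $g$ with the most zeros in $Z$.

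Suppose that $g$ has fewer than $n$ zeros in $Z$. The affine functions form a space of dimension $n+1$, so some affine $h$ that is not a multiple of $g$ vanishes at these zeros. By general position, $h$ does not vanish on all of $Z$. Among the numbers $-g(x)/h(x)$ with $x\in Z$ and $h(x)\ne0$, let $t$ have the least absolute value. Then $|th|\le|g|$ on $Z$, so the nonzero function $g+th$ satisfies $y(g+th)\ge0$ on $R$. It keeps the zeros of $g$ in $Z$ and gains another, a contradiction.

Thus $g$ vanishes on an $n$-point set $S\subset Z$ and is a positive multiple of $g_S$ or of $-g_S$. The corresponding function $f_S^{\pm}$ is right on $S$. On $R\setminus S$ it has the sign of $g$, which is nonzero there and therefore equals $y$. ∎

## Appendix 2: Proof of Lemma 2

Let $K^*=(f_1,\dots,f_q)$. By Lemma 1(ii) we may assume that every $f_j$ lies in $F$, since turning wrong votes into right ones preserves the hypotheses. Let $P_j$ be the couple containing $f_j$, or $(f_j)$ if $f_j$ is single. Each $P_j$ is an admissible block in Step 4.

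Fix $x\in Z$, and let $b\le(r-1)/2$ be the number of single members wrong at $x$. Then $M_{P_j}(x)=-1$ for these $b$ indices $j$, and $M_{P_j}(x)\ge0$ for all the others.

Moreover, $M_{P_j}(x)\ge1$ for at least $b+1$ indices. To see this, delete from $K^*$ the couples of margin $0$ at $x$. The margin at $x$ stays positive and exactly $b$ wrong members remain. So at least $b+1$ right members remain, and each is single or has a right partner.

Since $z^{-1}-1=1/r$ and $z-1=-1/(r+1)$, we obtain

$$\sum_{j=1}^q\left(z^{M_{P_j}(x)}-1\right)\le\frac br-\frac{b+1}{r+1}=-\frac{r-b}{r(r+1)}\le-\frac1{2r}. \tag{4}$$

For any sequence $K$, multiply (4) by $z^{M_K(x)}$ and sum over $x\in Z$:

$$\sum_{j=1}^q\bigl(\Phi(K+P_j)-\Phi(K)\bigr)\le-\frac{\Phi(K)}{2r}.$$

The block chosen in Step 4 is at least as good as the average $P_j$. Hence each execution of Step 4 multiplies $\Phi$ by at most $1-1/(2rq)<e^{-1/(2rq)}$. After $rq\ell$ executions we would have

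$$\Phi(K)<m\,e^{-\ell/2}\le1,$$

and $K$ would be a committee. So the algorithm stops with $|K|\le d\,r\,q\,\ell$. It returns either $K$, or $K_0$ when $|K_0|=L\le|K|$, and the bound holds in both cases. ∎

## Appendix 3: Proof of Theorem 1

Let $K^*$ be a minimum committee and $q$ its length.

*General instances.* If $q>\sqrt{L/\ell}$, the output of Descent$(r_0,1)$ has length at most $L<q\sqrt{L\ell}$. Otherwise $q\le r_0\le\sqrt{L/\ell}$. Regard all members of $K^*$ as single. At each point fewer than $q/2\le r_0/2$ of them are wrong, so by Lemma 2 the output has length at most $r_0q\ell\le q\sqrt{L\ell}$.

*Nice instances.* Take $K^*$ as in Definition 3. Only $f_0$ is single, and $1<3/2$. By Lemma 2, the output of Descent$(3,2)$ has length at most $6q\ell$.

The explicit constants in both ratios follow from (1).

*Running time.* Computing $F$ and recording where each of its members is right takes $O(m^{n+1})$ operations. Tabulate $z^k$ for $|k|\le L+1$ and maintain the margins of $K$. Step 4 then examines $O(m^{dn})$ blocks at a cost of $O(m)$ each, and it is executed at most $L=O(m)$ times. Thus Descent$(r,d)$ takes $O(m^{dn+2})$ operations, and $2n+2\le3n$ for $n\ge2$. For rational input, all numbers involved can be taken rational of polynomial length, so the bit complexity is polynomial as well. ∎

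## References

Ablow, C., & Kaylor, D. (1965). A committee solution of the pattern recognition problem. *IEEE Transactions on Information Theory*, *11*, 453–455.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation*, *121*, 256–285.

Freund, Y., & Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, *55*, 119–139.

Friedman, J., Hastie, T., & Tibshirani, R. (2000). Additive logistic regression: A statistical view of boosting. *The Annals of Statistics*, *28*, 337–407.

Hajnal, A., Maass, W., Pudlák, P., Szegedy, M., & Turán, G. (1993). Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, *46*, 129–154.

Hatano, K., & Warmuth, M. K. (2003). Boosting versus covering. In *Advances in neural information processing systems 16* (pp. 1109–1116).

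Khachai, M., & Poberii, M. (2014). Scheme of boosting in the problems of combinatorial optimization induced by the collective training algorithms. *Avtomatika i Telemekhanika*, no. 4, 81–93. English translation in *Automation and Remote Control*, *75*(4).

Khachai, M., & Rybin, A. (1998). A new estimate of the number of members in a minimum committee of a system of linear inequalities. *Pattern Recognition and Image Analysis*, *8*, 491–496.

Khachay, M. (2015). Committee polyhedral separability: Complexity and polynomial approximation. *Machine Learning*, *101*, 231–251.

Khachay, M., & Poberii, M. (2009). Complexity and approximability of committee polyhedral separability of sets in general position. *Informatica*, *20*(2), 217–234.

Mazurov, V. (1971). Committees of inequalities systems and the pattern recognition problem. *Kibernetika*, *3*, 140–146.

Mazurov, V., & Khachai, M. (2013). Boosting and the polynomial approximability of the problem on a minimum affine separating committee. *Trudy Instituta Matematiki i Mekhaniki UrO RAN*, *19*(2), 231–236.

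Schapire, R. E., & Freund, Y. (2012). *Boosting: Foundations and algorithms*. Cambridge: MIT Press.

Schapire, R. E., & Singer, Y. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, *37*, 297–336.
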